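\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gc}{\mathfrak{g}_{\mathbb{C}}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\Ad}{Ad}
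\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf When One Marker Locks a System onto a Harmonic Exosystem on a Matrix Lie Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{This paper studies the internal-model regulator of de Marco, Marconi, Hamel and Mahony for kinematic systems on matrix Lie groups when the measured markers are too few to determine the relative pose. We ask whether the system can still lock onto the reference, in the sense that the whole relative pose converges to a constant. For bounded references it does so, locally and exponentially, unless a second exosystem velocity produces the same marker trajectories. In that case no regulator locks onto both references. The main result shows that this obstruction is exceptional on reductive groups. For almost every velocity with prescribed frequencies, not all zero, the trajectory of any one point, in any homogeneous space on which the Lie algebra acts faithfully, determines the velocity among all finite sums of sinusoids. For compact groups an explicit sufficient test is given. For bounded references on $\SO(3)$, $\SE(2)$ and $\SE(3)$, one marker fails to determine the velocity in this sense exactly when it travels on an epicycle. Otherwise the regulator locks from almost every initial state on $\SO(3)$, and from every initial state on $\SE(2)$ and $\SE(3)$.}
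\end{abstract}

\section{Introduction}

In output regulation the signal to be tracked is unknown, but it is produced by a known autonomous exosystem, and the regulator contains a model of that exosystem \cite{FW,IB}. De Marco, Marconi, Hamel and Mahony \cite{source} carried this construction to matrix Lie groups; see also \cite{ACC,SE3,journal}. Their controlled system is left invariant. Their exosystem is right invariant, and its velocity is a finite sum of sinusoids. The regulator knows its own state and sees some vectors attached to the reference body, which we call markers. A standing hypothesis in \cite{source} is that the markers determine the relative pose locally at each instant. This takes two directions on $\SO(3)$, three points on $\SE(3)$, and $n-1$ directions on $\SO(n)$.

Work with fewer measurements usually rests on persistent excitation. Trumpf et al.\ \cite{Trumpf} estimate attitude from time-varying reference directions and a measured angular velocity. Sarlette and Lageman \cite{SL} synchronize bodies on $\SO(n)$ through one persistently exciting vector. Closest to our question, Magnis and Petit \cite{MP} recover the angular velocity of a rigid body from one direction by means of Euler's equations, and verify their excitation hypothesis for generic free rotations. A priori excitation has also been studied for a class of conservative polynomial systems \cite{SF}. In the attitude results the hypothesis says, roughly, that the direction keeps moving. For the exosystem of \cite{source} this is not enough. The unknown velocity itself oscillates, and a velocity error may follow a moving marker so that it never displaces it.

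This paper asks what the regulator of \cite{source} does with a single marker. It cannot remove a constant offset that fixes the marker. It could, however, learn the entire velocity, including the spin about the marker, so that the two bodies end up moving as if rigidly joined. We call this \emph{locking}. To our knowledge the question has not been considered before.

We first show that, for bounded references, the only obstruction to local exponential locking is a \emph{hidden velocity}: a nonzero velocity of the exosystem that can be added to the true one without changing the marker trajectories (Theorem~\ref{th:lock}). The main result, Theorem~\ref{th:main}, excludes hidden velocities on reductive groups for almost every reference velocity with given frequencies, not all zero. It does so for all internal models at once, and for all markers whose isotropy algebra contains no nonzero ideal. On a compact group it suffices that the velocity is nonconstant, generates the Lie algebra, and has a highest harmonic that passes an eigenvalue test. For bounded motions of a rigid body we obtain an exact answer. One marker hides a velocity from some internal model if and only if its trajectory is a finite sum of sinusoids, that is, an \emph{epicycle}. For instance, the kinematic regulator needs only one of the two directions used with the reference simulated in \cite{source}.

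The passage from excitation to exponential decay follows classical adaptive control \cite{MN,LP}. What is new is deciding when the excitation is present. For this we borrow ideas from differential Galois theory \cite{vdPS}, although none of its theorems is needed. Leading coefficients with well separated eigenvalues were used to obtain large Galois groups by Katz \cite{Katz} and by Mitschi and Singer \cite{MS}. Constancy of rational invariants is the criterion for reduced form in \cite{ACW}.

The paper is organised in six sections. Section~\ref{sec:not} fixes the notation and states the problem. Section~\ref{sec:gen} proves the two general theorems. Section~\ref{sec:rigid} treats $\SO(3)$, $\SE(2)$ and $\SE(3)$, where the convergence becomes almost global or global. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

\section{Notation and Problem Formulation}\label{sec:not}

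\subsection{Notation and basic facts}

Let $\G$ be a closed connected subgroup of $\mathrm{GL}(n,\R)$, with Lie algebra $\g$ and complexified Lie algebra $\gc$. We write $\Ad_XU=XUX^{-1}$ and $\ad_UV=[U,V]$. Real matrices carry the inner product $\langle A,B\rangle=\tr(A^\top B)$ and its norm $|\cdot|$, and $\mathbb P$ is the orthogonal projection onto $\g$. For $a\in\R^3$, $a_\times$ is the matrix of $x\mapsto a\wedge x$.

An \emph{exponential sum} is a finite sum $f(t)=\sum_\lambda f_\lambda e^{\ii\lambda t}$, with frequencies $\lambda\in\CC$ and coefficients in a finite-dimensional complex vector space. It is \emph{harmonic} if its frequencies are real. For harmonic $f\neq0$, $\deg f$ denotes the largest frequency that occurs and $f_+$ its coefficient. If $f$ is real or Hermitian, its frequencies are symmetric about $0$, so it is nonconstant exactly when $\deg f>0$. Given a finite nonempty set of frequencies $\sigma\ge0$, we write $\FF$ for the real span of the functions $\cos\sigma t$ and $\sin\sigma t$. Thus $\g\otimes\FF$ consists of all $\g$-valued signals with those frequencies.

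By Vandermonde's determinant, each term of an exponential sum is a linear combination of derivatives of the sum, and also of real translates of the sum. Hence an exponential sum that is bounded on $\R$ is harmonic, and a harmonic function that tends to $0$ as $t\to+\infty$ is zero.

The scalar exponential sums form an integral domain $\mathcal R$, closed under differentiation and complex conjugation. Let $\KK$ be its field of fractions. The following fact is a special case of Ritt's theorem on entire quotients of exponential sums \cite{Ritt}. We give the standard algebraic proof.

\begin{lem}\label{lem:rat}
Let $M$ and $b$ have entries in $\mathcal R$. If $x\in\KK^N$ satisfies $\dot x=Mx+b$, then $x\in\mathcal R^N$.
\end{lem}

\begin{proof}
The ideal $\{d\in\mathcal R: dx\in\mathcal R^N\}$ is nonzero. It is closed under differentiation, because $\dot d\,x=\frac{\mathrm d}{\mathrm dt}(dx)-M(dx)-db$. So it contains a single nonzero term $ce^{\ii\lambda t}$, which is a unit.
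\end{proof}

The algebra $\g$ is \emph{reductive} if it is the direct sum of a semisimple and an abelian Lie algebra. This covers all compact groups and $\SL(n)$. In this case $\gc$ has a compact real form $\uu$. The maps $e^{\ad_\xi}$ with $\xi\in\uu$ generate a compact group $K$, and those with $\xi\in\gc$ generate its complexification $K_\CC$.

We call $\xi\in\gc$ \emph{strongly regular} if $\ad_\xi$ has $\dim\gc-\operatorname{rank}\gc$ distinct nonzero eigenvalues. Equivalently, $\xi$ lies in a Cartan subalgebra $\cc$ and the roots take distinct nonzero values at $\xi$. The eigenspaces of $\ad_\xi$ are then $\cc$ and the individual root lines. Strong regularity is the nonvanishing of a discriminant, and it defines a nonempty Zariski open set. We need one known fact from invariant theory.

\begin{lem}\label{lem:null}
Let $\g$ be reductive, and let $P\ne0$ be an endomorphism of $\gc$ that commutes with $\ad_\xi$ for all $\xi$ in a Cartan subalgebra $\cc$. Then some homogeneous polynomial of positive degree on $\operatorname{End}(\gc)$, invariant under conjugation by $K_\CC$, is nonzero at $P$.
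\end{lem}

\begin{proof}
After conjugation by $K_\CC$, we may assume that $\cc$ is the complexification of a Cartan subalgebra of $\uu$. The weight spaces of $\operatorname{End}(\gc)$ are then orthogonal for a $K$-invariant Hermitian product. The vector $P$ has weight zero, so $\cc$ annihilates it and root vectors send it into spaces of nonzero weight. Thus $P$ is orthogonal to the tangent space of its $K_\CC$-orbit. By the Kempf--Ness theorem \cite{KN}, an orbit containing such a vector is closed. Invariant polynomials of a reductive group separate distinct closed orbits \cite[Ch.~1]{MFK}, so one of them vanishes at $0$ but not at $P$. Take a suitable homogeneous component.
\end{proof}

\subsection{Problem formulation}

As in \cite{source}, the controlled system and the exosystem are
\begin{equation}\label{eq:sys}
\dot X=XU,\qquad\qquad \dot X_d=U_dX_d,\quad U_d=Cw,\quad \dot w=Sw .
\end{equation}
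Here $X,X_d\in\G$, the input is $U\in\g$, the map $C:\R^m\to\g$ is linear, and $S=-S^\top$. The velocities that the exosystem can generate form a space of harmonic functions,
\[
\MM=\{t\mapsto Ce^{St}\theta:\theta\in\R^m\}.
\]
We take $(C,S)$ observable. This loses nothing, since the unobservable subspace and its orthogonal complement are both $S$-invariant.

The \emph{markers} are known vectors $\mathring y_1,\dots,\mathring y_\nu\in\R^n$, collected as the columns of a matrix $\mathring Y$. Put
\[
E=X^{-1}X_d,\qquad Y=E\mathring Y,\qquad \ee=\mathring Y-Y,\qquad Z=X_d\mathring Y=XY .
\]
The regulator measures $X$ and $Y$. The columns of $Z$ are the inertial trajectories of the markers. The constant offset $X_r$ of \cite{source} has been absorbed by replacing $X_d$ with $X_dX_r^{-1}$ and $\mathring Y$ with $X_r\mathring Y$. In this notation the regulator of \cite[Theorem~1]{source} is
\begin{equation}\label{eq:reg}
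\begin{aligned}
U&=\Ad_{X^{-1}}(C\delta)-k_p\gamma,\qquad \gamma=\mathbb P(\ee Y^\top),\\
\dot\delta&=S\delta-k_IC^*(X^{-\top}\ee Z^\top),
\end{aligned}
\end{equation}
where $C^*$ is the adjoint of $C:\R^m\to\R^{n\times n}$. The gains $k_p,k_I>0$ are arbitrary throughout. We write $\tilde w=w-\delta$.

Let $\HH=\{g\in\G:g\mathring Y=\mathring Y\}$, with Lie algebra $\h$. Assumption~1 of \cite{source} forces $\h=0$, whereas we allow any $\h$. The references $X_d$ and $X_dh$ with $h\in\HH$ give identical measurements, so $E\to I$ cannot be required in general.

\begin{defn}
The system \emph{locks} onto the reference if $E(t)$ converges to an element of $\HH$. A solution of \eqref{eq:sys}, \eqref{eq:reg} \emph{locks exponentially} if $E$ converges to an element of $\HH$ and $\tilde w$ converges to $0$, both exponentially.
\end{defn}

\begin{defn}
A harmonic function $V:\R\to\g$ is a \emph{hidden velocity} if $V\not\equiv0$ and $VZ\equiv0$. The latter condition is equivalent to
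\begin{equation}\label{eq:hid}
\Ad_{X_d(t)^{-1}}V(t)\in\h\qquad\text{for all }t .
\end{equation}
The reference is \emph{blind} if $\MM$ contains a hidden velocity.
\end{defn}

Since $\dot Z=U_dZ$, a nonzero $V$ is hidden exactly when $U_d+V$ produces the same marker trajectories as $U_d$. By analyticity, it is enough to check \eqref{eq:hid} on an interval. The closed-loop results use the boundedness hypothesis of \cite{source}, which is automatic when $\G$ is compact.

\begin{assum}\label{as:b}
The reference $X_d(t)$, $t\ge0$, stays in a compact subset of $\G$.
\end{assum}

\section{A General Locking Result}\label{sec:gen}

We first reduce locking to the absence of hidden velocities, and then give conditions under which they are absent.

\subsection{The closed loop}

\begin{thm}\label{th:lock}
Consider \eqref{eq:sys} with a reference that satisfies Assumption~\ref{as:b}.
\begin{enumerate}
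\item[(a)] Suppose that the reference is not blind, and apply \eqref{eq:reg}. For every compact $\QQ_0\subset\G$ there are $\varepsilon,\kappa,\alpha>0$ with the following property. Each solution with $E(0)\in\QQ_0$ and $r:=|\ee(0)|+|\tilde w(0)|\le\varepsilon$ exists for all $t\ge0$ and satisfies, for some $E_\infty\in\HH$,
\[
|E(t)-E_\infty|+|\tilde w(t)|\le\kappa\,r\,e^{-\alpha t}.
\]
\item[(b)] Suppose that $V\in\MM$ is hidden. For $s\ne0$, let $X_d^s$ be the reference with velocity $U_d+sV$ and initial value $X_d(0)$. No deterministic causal regulator that measures only $X$ and $Y$ locks onto both $X_d$ and $X_d^s$ from the same initial state.
\end{enumerate}
\end{thm}

Since $s$ may be arbitrarily small, blindness rules out locking in any neighbourhood of the exosystem state. The proof uses the following lemma.

\begin{lem}\label{lem:pe}
Under Assumption~\ref{as:b}, $X_d(t)$ stays in a compact subset of $\G$ for all $t\in\R$. If moreover the reference is not blind, there are $\tau,\mu>0$ such that
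\begin{equation}\label{eq:pe}
\int_t^{t+\tau}\big|(Ce^{Ss}\theta)Z(s)\big|^2\,\mathrm ds\ge\mu|\theta|^2\qquad(t\in\R,\ \theta\in\R^m).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathbb T$ be the closure of $\{e^{St}:t\in\R\}$. The curve $(X_d(t),e^{St})$ is an orbit of the flow
\[
\dot A=(CTw(0))A,\qquad \dot T=ST
\]
on $\G\times\mathbb T$. Its $\omega$-limit set contains a compact minimal set. This set projects onto $\mathbb T$, so it contains a point $(X_d(0)g,I)$. The flow commutes with $(A,T)\mapsto(Ag^{-1},T)$, and therefore $(X_d(0),I)$ itself lies in a compact minimal set. This proves the first claim. By Birkhoff's recurrence theorem, the orbit returns to each neighbourhood of its initial point with bounded gaps.

The integral in \eqref{eq:pe}, taken over $[t,t+1]$, is a quadratic form in $\theta$ that depends continuously on $(X_d(t),e^{St})$. At $t=0$ it is positive definite, by analyticity, observability and the absence of hidden velocities in $\MM$. It is therefore uniformly positive definite on a set of times with bounded gaps, which gives \eqref{eq:pe}.
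\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lock}]
Put $\theta=e^{-St}\tilde w$, and let $B(t)$ be the linear map $\vartheta\mapsto X^{-1}(Ce^{St}\vartheta)Z$. From \eqref{eq:sys} and \eqref{eq:reg},
\begin{equation}\label{eq:err}
\dot E=\big(k_p\gamma+\Ad_{X^{-1}}(C\tilde w)\big)E,\qquad
\dot\ee=-k_p\gamma Y-B\theta,\qquad \dot\theta=k_IB^*\ee .
\end{equation}
The Lyapunov function of \cite{source} therefore satisfies
\begin{equation}\label{eq:L}
\LL=\tfrac12|\ee|^2+\tfrac1{2k_I}|\theta|^2,\qquad \dot\LL=-k_p|\gamma|^2 .
\end{equation}
We prove (a) in three steps.

\emph{Step 1: a conditional decay estimate.} Fix a compact $\QQ\subset\G$ and constants $L,c>0$. We claim that there are $\kappa_1,\alpha>0$ such that, on any interval $[t_0,t_1]$ on which a solution satisfies
\begin{equation}\label{eq:cond}
E\in\QQ,\qquad \LL\le L,\qquad |\gamma|\ge c|\ee| ,
\end{equation}
one has
\begin{equation}\label{eq:dec}
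\sqrt{\LL(t)}+|\dot E(t)|\le\kappa_1\sqrt{\LL(t_0)}\,e^{-\alpha(t-t_0)} .
\end{equation}
Under \eqref{eq:cond} the quantities $X$, $X^{-1}$, $Y$, $U$, $B$ and $\dot B$ have uniform bounds. Moreover $|\dot E|$, $|\dot\ee|$ and $|\dot\theta|$ are at most a constant times $\sqrt\LL$. So it suffices to find $\rho<1$ with $\LL(t+\tau)\le\rho\LL(t)$ whenever \eqref{eq:cond} holds on $[t,t+\tau]$.

Suppose that no such $\rho$ exists. Then there are solutions, indexed by $j$, that satisfy \eqref{eq:cond} on intervals $[t_j,t_j+\tau]$, with $a_j^2:=\LL_j(t_j)>0$ and $\LL_j(t_j+\tau)/a_j^2\to1$. Shift these intervals to $[0,\tau]$. The functions $\ee_j/a_j$ are uniformly Lipschitz. They tend to $0$ in $L^2$ by \eqref{eq:L} and \eqref{eq:cond}, and hence uniformly. By \eqref{eq:err}, a subsequence of $\theta_j/a_j$ converges uniformly to a constant $\bar\theta$, and $|\bar\theta|^2=2k_I$. Integrating the equation for $\ee_j/a_j$ gives $\int_0^sB_j\bar\theta\to0$ uniformly in $s$. As the $B_j$ are uniformly Lipschitz, $B_j\bar\theta\to0$ uniformly. Since $X_j$ is uniformly bounded, this contradicts \eqref{eq:pe}.

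\emph{Step 2: a gradient inequality.} We claim that for compact $\QQ$ there are $c,\varepsilon_0>0$ such that $E\in\QQ$ and $|\ee|\le\varepsilon_0$ imply $|\gamma|\ge c|\ee|$. Otherwise there is a sequence $E_j$ converging to a point of $\HH$, with $\ee_j\ne0$ and $|\gamma_j|/|\ee_j|\to0$. For large $j$ write $E_j=\exp(\xi_j)h_j$, where $h_j\in\HH$, $\xi_j\in\g\cap\h^\perp$ and $\xi_j\to0$. Then
\[
\ee_j=-\xi_j\mathring Y+O(|\xi_j|^2),\qquad
\langle\gamma_j,\xi_j\rangle=\langle\ee_j,\xi_jY_j\rangle=-|\xi_j\mathring Y|^2+O(|\xi_j|^3).
\]
The map $\xi\mapsto\xi\mathring Y$ is injective on $\g\cap\h^\perp$. Hence $|\gamma_j|$ is at least a positive constant times $|\xi_j|$, while $|\ee_j|=O(|\xi_j|)$. This is a contradiction.

\emph{Step 3: the solution stays in a compact set.} Choose $\eta>0$ so small that the closed $\eta$-neighbourhood $\QQ$ of $\QQ_0$ in $\G$ is compact. Take $c,\varepsilon_0$ from Step~2 and put $L=\varepsilon_0^2/2$. If $\LL(0)\le L$, then \eqref{eq:cond} holds as long as $E\in\QQ$. During that time \eqref{eq:dec} gives $|E(t)-E(0)|\le\kappa_1\sqrt{\LL(0)}/\alpha$, which is less than $\eta$ for small $r$. So $E$ never leaves $\QQ$, the solution exists for all $t\ge0$, and \eqref{eq:dec} holds throughout. Integrating $\dot E$ gives a limit $E_\infty$, which lies in $\HH$ because $\ee\to0$. This proves (a).

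For (b), the matrix $Z$ solves $\dot Z=(U_d+sV)Z$, so $X_d^s\mathring Y=Z$. The regulator therefore produces the same trajectory $X$ for both references. If it locks onto both, then $D=X_d^{-1}X_d^s$ converges in $\G$. Now $\dot D=s(\Ad_{X_d^{-1}}V)D$, so $\ddot D$ is bounded, and Barbalat's lemma gives $\dot D\to0$. Thus $V\to0$, which is impossible for a nonzero harmonic function.
\end{proof}

\subsection{One marker on a reductive group}

Condition \eqref{eq:hid} involves the markers only through $\h$. It therefore makes sense for a point of any homogeneous space of $\G$, with $\h$ its isotropy algebra. If $\h$ contains a nonzero ideal of $\g$, every nonzero harmonic function with values in that ideal is hidden. We look for references for which this is the only way of hiding.

\begin{defn}
A harmonic velocity $U_d$ is \emph{revealing} if, for every $X_d(0)\in\G$ and every subalgebra $\h$ that contains no nonzero ideal of $\g$, the only harmonic solution of \eqref{eq:hid} is $V=0$.
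\end{defn}

No restriction is placed here on the number or the values of the frequencies of $V$.

\begin{thm}\label{th:main}
Let $\g$ be reductive.
\begin{enumerate}
\item[(a)] Let $\G$ be compact and let $U_d$ be harmonic and nonconstant. Suppose that its highest coefficient $(U_d)_+$ is strongly regular, and that its values, together with the centre of $\g$, generate $\g$. Then $U_d$ is revealing.
\item[(b)] Let $\G$ be compact or not, and let $\FF$ have at least one nonzero frequency. Then every $U_d\in\g\otimes\FF$ outside a countable union of proper algebraic subsets is revealing. In particular, almost every $U_d\in\g\otimes\FF$ is revealing.
\end{enumerate}
\end{thm}

Together with Theorem~\ref{th:lock}, this gives the following.

\begin{cor}
Let $U_d$ be revealing, let $\h$ contain no nonzero ideal, and let Assumption~\ref{as:b} hold. Then the conclusion of Theorem~\ref{th:lock}(a) holds for every observable exosystem \eqref{eq:sys} that generates $U_d$.
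\end{cor}

\begin{rem}
An ideal contained in $\h$ annihilates the whole orbit of each marker. So on $\SO(n)$ and $\SL(n)$ any single nonzero vector meets the condition on $\h$. So does any point of the projective plane under $\SL(3)$: for a revealing homography velocity, the trajectory of one image point over any time interval determines all eight components, among all harmonic velocities. This identifiability statement needs no boundedness. The corollary does need it, and on a noncompact group the bounded references may form a null set, about which (b) says nothing.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume that $\g$ is not abelian, since otherwise every subspace is an ideal. For exponential sums $U,V$ with values in $\gc$, define
\[
V_0=V,\qquad V_{k+1}=\dot V_k-[U,V_k],\qquad W(U,V)=\spn_\CC\{V_k(0):k\ge0\}.
\]
Let $\dot\Phi=\ad_U\Phi$ with $\Phi(0)=I$. The $k$-th derivative of $\Phi^{-1}V$ is $\Phi^{-1}V_k$. By analyticity,
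\begin{equation}\label{eq:W}
W(U,V)=\spn_\CC\{\Phi(t)^{-1}V(t):t\in\R\},
\end{equation}
and this space contains $\Phi(t)^{-1}V_k(t)$ for all $k$ and $t$. We shall show that:
\begin{enumerate}
\item If $W(U_d,V)$ is an ideal for every harmonic $V$, then $U_d$ is revealing.
\item Let $U$ take values in a compact real form $\uu$ and satisfy the hypotheses of (a) there. Then $W(U,V)$ is an ideal for every exponential sum $V$, even one with complex frequencies.
\item The conclusion of item 2 holds for all $U\in\g\otimes\FF$ outside a countable union of proper algebraic subsets.
\end{enumerate}
Items 1 and 2, with $\uu=\g$, give (a). Items 1 and 3 give (b).

\emph{Item 1.} For $U=U_d$ we have $\Phi(t)=\Ad_{X_d(t)}\Ad_{X_d(0)}^{-1}$. If $V$ is $\g$-valued, \eqref{eq:W} shows that the real span of the vectors $\Ad_{X_d(t)^{-1}}V(t)$ is $\Ad_{X_d(0)}^{-1}(W(U_d,V)\cap\g)$. This is an ideal of $\g$. Under \eqref{eq:hid} it lies in $\h$, so it is zero and $V=0$.

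\emph{Item 2.} Let $V\neq0$ and $W=W(U,V)$. Use an orthonormal basis for a $K$-invariant Hermitian product on $\gc$. Since $\Phi(t)\in K$, the orthogonal projector onto $\Phi(t)W$ is
\begin{equation}\label{eq:lax}
P(t)=\Phi(t)P(0)\Phi(t)^{-1},\qquad\text{and}\qquad \dot P=[\ad_U,P].
\end{equation}
Choose finitely many $V_k$ whose values at $0$ form a basis of $W$, and let $A(t)$ be the matrix with these columns. The columns lie in $\Phi(t)W$, and they are a basis of it for $t$ outside a discrete set. Hence
\[
P=A(A^*A)^{-1}A^*
\]
has entries in $\KK$. By \eqref{eq:lax} and Lemma~\ref{lem:rat}, $P$ is an exponential sum. It is bounded on $\R$, so it is harmonic.

Suppose that $P$ is not constant. As $P$ is Hermitian, $\lambda:=\deg P>0$. The frequency $\lambda+\deg U$ exceeds $\lambda$, so it does not occur in $\dot P$. Its coefficient in \eqref{eq:lax} gives
\[
[\ad_{U_+},P_+]=0 .
\]
By strong regularity, $P_+$ preserves the Cartan subalgebra $\cc$ containing $U_+$, and also each root line. Every $\ad_\xi$ with $\xi\in\cc$ acts as a scalar on each of these spaces, so it commutes with $P_+$. Lemma~\ref{lem:null} gives an invariant homogeneous polynomial $q$, of degree $\ell\ge1$, with $q(P_+)\ne0$. But $q(P(t))$ is constant by \eqref{eq:lax}, while its coefficient at the frequency $\ell\lambda>0$ is $q(P_+)$. This is a contradiction.

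So $P$ is constant, and by \eqref{eq:lax} it commutes with every $\ad_{U(t)}$. Its range $W$ is therefore invariant under the algebra generated by the values of $U$ and the centre. Thus $W$ is an ideal.

\emph{Item 3.} We transfer item 2 from $\uu$ to $\g$. Both $\uu\otimes\FF$ and $\g\otimes\FF$ are real forms of the complex vector space $\mathcal V=\gc\otimes_\R\FF$, so both are Zariski dense in it.

Let $\sigma>0$ be the largest frequency of $\FF$. Let $\mathcal O\subset\mathcal V$ consist of those $U$ whose coefficient at $\sigma$ is strongly regular and whose coefficients, together with the centre, generate $\gc$. This set is Zariski open. To see that it is nonempty, take $U=\xi e^{\ii\sigma t}+\zeta e^{-\ii\sigma t}$, where $\xi$ is strongly regular and $\zeta$ is a sum of nonzero vectors, one from each root line of $\xi$. By Vandermonde's determinant the vectors $\ad_\xi^k\zeta$ span the sum of the root lines, which generates $[\gc,\gc]$. (This is Kuranishi's argument \cite{Ku}.) Item 2 applies to every element of $\mathcal O\cap(\uu\otimes\FF)$.

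Fix $N$ and consider $V=\sum_{j=1}^Nv_je^{\ii\lambda_jt}$. Each $V_k(0)$ is a polynomial function of
\[
(U,v,\lambda)\in\mathcal V\times\gc^N\times\CC^N .
\]
By Hilbert's basis theorem, finitely many of these functions generate the module that all of them generate over the polynomial ring. Those finitely many span $W(U,V)$ for all parameter values. The space $W(U,V)$ fails to be an ideal exactly when the rank of this finite family increases on adjoining its brackets with a basis of $\gc$. That condition defines a constructible set. By Chevalley's theorem, its projection $\Sigma_N\subset\mathcal V$ is constructible.

If $\Sigma_N$ were Zariski dense, it would contain a nonempty Zariski open set. It would then meet $\mathcal O\cap(\uu\otimes\FF)$, contrary to item 2. (This is why item 2 allows complex frequencies.) So $\Sigma_N$ lies in a proper algebraic subset of $\mathcal V$, which meets $\g\otimes\FF$ in a proper algebraic subset. Taking the union over $N$ completes the proof.
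\end{proof}

\section{The Special Cases of $\SO(3)$, $\SE(2)$ and $\SE(3)$}\label{sec:rigid}

In this section there is a single marker $\mathring y$, with measurement $y=E\mathring y$. On $\SO(3)$ the marker is a unit vector, $U_d=\omega_\times$, and the inertial trajectory $z=X_d\mathring y$ satisfies $\dot z=\omega\wedge z$.

On $\SE(d)$, $d=2,3$, we use homogeneous coordinates, and the marker is a point, so its last coordinate is $1$. Its inertial position $z\in\R^d$ satisfies $\dot z=\Omega z+v$, where $\Omega$ and $v$ are the rotational and translational parts of $U_d$. We have $\Omega=\omega_\times$ for $d=3$. For $d=2$ we have $\Omega=\omega J$, with $\omega$ scalar and $J$ the rotation by $\pi/2$. These two groups are not reductive.

\subsection{Hidden velocities and epicycles}

\begin{prop}\label{pr:epi}
Let $\G$ be $\SO(3)$, $\SE(2)$ or $\SE(3)$, with one marker as above, and let Assumption~\ref{as:b} hold. A hidden velocity, not necessarily in $\MM$, exists if and only if $z$ is harmonic.
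\end{prop}

\begin{proof}
Let $z$ be harmonic. On $\SO(3)$ the velocity $z_\times$ is hidden. On $\SE(d)$ take any constant skew-symmetric $A\ne0$. The velocity with rotational part $A$ and translational part $-Az$ is then hidden.

For the converse, note that $z$ is bounded on $\R$ by Lemma~\ref{lem:pe}. We treat the groups in turn.

\emph{The group $\SO(3)$.} Let $a\wedge z=0$, with $a\ne0$ real and harmonic. The matrix $P=zz^\top=aa^\top/(a^\top a)$ has entries in $\KK$ and solves $\dot P=[\omega_\times,P]$. It is bounded, so it is harmonic by Lemma~\ref{lem:rat}.

The frequencies of $a$ and $P$ generate a free abelian group of finite rank. The scalar sums with frequencies in this group form a Laurent polynomial ring, which has unique factorization and whose units are the single nonzero terms. Divide $a$ by a greatest common divisor of its entries, obtaining a vector $p$. Since $P=pp^\top/(p^\top p)$, the element $p^\top p$ divides each $p_j^2$. It is therefore a unit $ce^{\ii\lambda t}$. The harmonic vector $\zeta=c^{-1/2}e^{-\ii\lambda t/2}p$ satisfies $\zeta\zeta^\top=zz^\top$. So $z=\pm\zeta$, and the sign is constant by continuity.

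\emph{The group $\SE(2)$.} A hidden velocity gives $aJz+b=0$, with $a$ and $b$ harmonic and not both zero. Then $a\ne0$, so $z\in\KK^2$. By Lemma~\ref{lem:rat} and boundedness, $z$ is harmonic.

\emph{The group $\SE(3)$.} Now $a\wedge z+b=0$, and again $a\ne0$. The operator $\nabla=\frac{\mathrm d}{\mathrm dt}-\omega\wedge{}$ is a derivation of the cross product, and $\nabla z=v$. Hence
\[
a\wedge z=-b,\qquad (\nabla a)\wedge z=-\nabla b-a\wedge v .
\]
If $a\wedge\nabla a\not\equiv0$, this linear system for $z$ has rank three over $\KK$. Then $z\in\KK^3$, and we conclude as before.

Otherwise, let $R_d$ be the rotational part of $X_d$. The analytic vector $R_d^\top a$ is parallel to its derivative $R_d^\top\nabla a$, so it stays on the line of a constant unit vector $u_0$. Put $u=R_du_0$. Then $a\wedge u=0$, so $u$ is harmonic by the case of $\SO(3)$. Thus $a=fu$ with $f=a^\top u\neq0$ harmonic. The bounded vector $u\wedge z=-b/f$ lies in $\KK^3$ and solves $\nabla(u\wedge z)=u\wedge v$, so it is harmonic by Lemma~\ref{lem:rat}. The bounded function $u^\top z$ has the harmonic derivative $u^\top v$, so it too is harmonic. Finally, $z=(u^\top z)u-u\wedge(u\wedge z)$.
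\end{proof}

Epicycles can often be excluded without solving for $z$. Call a term $p\cos\sigma t+q\sin\sigma t$ \emph{circular} if $|p|=|q|$ and $p\perp q$. The highest term of a nonconstant real harmonic vector $f$ is circular exactly when $f_+^\top f_+=0$.

\begin{cor}\label{cor:test}
Let Assumption~\ref{as:b} hold, and let $\omega$ and $z$ be nonconstant. There is no hidden velocity in either of the following cases:
\begin{enumerate}
\item[(a)] $\G=\SO(3)$, and the highest harmonic of $\omega$ is not circular;
\item[(b)] $\G=\SE(2)$, and $v$ has no frequency above $\deg\omega$.
\end{enumerate}
\end{cor}

\begin{proof}
Otherwise $z$ is harmonic with $\deg z>0$. Consider the frequency $\deg z+\deg\omega$ in the equation for $z$. In case (b) it gives $\omega_+Jz_+=0$, which is impossible. In case (a) it gives $\omega_+\wedge z_+=0$, so $\omega_+$ is a multiple of $z_+$. But $z^\top z=1$ forces $z_+^\top z_+=0$, and then $\omega_+^\top\omega_+=0$.
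\end{proof}

\subsection{Domain of attraction}

\begin{prop}\label{pr:glob}
Consider \eqref{eq:sys}, \eqref{eq:reg} with one marker as above. Let Assumption~\ref{as:b} hold and suppose that the reference is not blind, as is the case whenever $z$ is not harmonic.
\begin{enumerate}
\item[(a)] On $\SE(2)$ and $\SE(3)$, every solution locks exponentially.
\item[(b)] On $\SO(3)$, the solution locks exponentially for all $(X(0),\delta(0))$ outside a null subset of $\SO(3)\times\R^m$.
\end{enumerate}
\end{prop}

\begin{proof}
On these groups the sublevel sets of $|\ee|$, as a function of $E$, are compact. By \eqref{eq:L}, every solution is bounded and exists for all $t\ge0$.

On $\SE(d)$ the last coordinate of $y$ is $1$, so the last column of $\gamma=\mathbb P(\ee y^\top)$ is $\ee$. Hence $|\gamma|\ge|\ee|$. Each solution thus satisfies \eqref{eq:cond} on $[0,\infty)$ for suitable $\QQ$ and $L$, and \eqref{eq:dec} proves (a).

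On $\SO(3)$ put $\chi=\mathring y^\top y$. Then
\[
\gamma=\tfrac12(\mathring yy^\top-y\mathring y^\top),\qquad
|\gamma|^2=\tfrac12(1-\chi^2)=\tfrac14(1+\chi)|\ee|^2 .
\]
By \eqref{eq:L} and Barbalat's lemma, $\gamma\to0$. So $\chi\to1$ or $\chi\to-1$. In the first case \eqref{eq:cond} holds from some time on, and the solution locks exponentially.

We treat the second case by a volume argument, in the spirit of \cite{Ra}. The closed loop is a time-dependent vector field on $\SO(3)\times\R^m$, with
\[
\dot X=(C\delta)X-k_p\sum_{j=1}^3(\mathring y^\top\xi_jX^\top z)\,X\xi_j .
\]
Here $\xi_1,\xi_2,\xi_3$ is an orthonormal basis of $\mathfrak{so}(3)$, so that $\sum_j\xi_j\xi_j^\top=I$. Left and right invariant fields preserve Haar measure. Also $\tr S=0$, and the other term of $\dot\delta$ does not depend on $\delta$. The divergence with respect to the product of Haar and Lebesgue measure is therefore
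\[
-k_p\sum_j\mathring y^\top\xi_j\xi_j^\top X^\top z=-k_p\chi .
\]
Let $\mathcal B_N$ be the closed set of initial states for which $\LL(0)\le N$ and $\chi(t)\le-\frac12$ for all $t\ge N$. Its images under the flow stay in a fixed compact set. By Liouville's formula, their volume at time $t\ge N$ is at least $e^{k_p(t-N)/2}$ times their volume at time $N$. The latter volume must be zero, so $\mathcal B_N$ is null. Every initial state with $\chi\to-1$ lies in $\mathcal B_N$ for some integer $N$, which proves (b).
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\begin{ex}[The reference of \cite{source}]
The simulations in \cite{source} use two directions and the velocity
\[
\omega=(\cos t,\ 2\cos5t,\ 3\cos7t).
\]
This velocity has no fixed axis, so no marker is at rest. Its highest harmonic $(0,0,3\cos7t)$ is not circular. By Corollary~\ref{cor:test} and Proposition~\ref{pr:glob}, the kinematic regulator \eqref{eq:reg} with any one direction locks exponentially from almost every initial state. This holds for all positive gains and for every observable exosystem \eqref{eq:sys} that generates $\omega$.
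\end{ex}

\begin{ex}[All blind references at one frequency]\label{ex:one}
On $\SO(3)$ let $\MM=\mathfrak{so}(3)\otimes\spn\{1,\cos t,\sin t\}$. With one marker, a reference is blind if and only if the marker does one of the following:
\begin{itemize}
\item it is at rest;
\item it runs uniformly round a circle with angular frequency $1$;
\item it runs uniformly round a great circle with angular frequency $\frac12$.
\end{itemize}
Indeed, let $a_\times\in\MM$ be hidden. By Proposition~\ref{pr:epi}, $a=fz$ with $z$ and $f=a^\top z$ real and harmonic. So $\deg z\le\deg a\le1$. The matrix $zz^\top=aa^\top/(a^\top a)$ is $2\pi$-periodic, and hence $z(t+2\pi)=\pm z(t)$ with a constant sign. The frequencies of $z$ thus lie in $\{0,\pm1\}$ or in $\{\pm\frac12\}$, and $|z|=1$ makes the oscillating term circular. Conversely, take $a=z$ in the first two cases and $a=\cos(t/2)\,z$ in the third.

The second case includes the regular precession $\omega=k+z$, where $z$ turns at unit rate about a unit vector $k$ not parallel to it. This velocity is nonconstant and generates $\mathfrak{so}(3)$. So strong regularity cannot be omitted from Theorem~\ref{th:main}(a), and a marker that keeps moving may still be blind.
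\end{ex}

\begin{ex}[Two planar robots]
The problem in \cite{source} is illustrated by a robot on $\SE(2)$ that observes a point on another robot. Let $U_d$ be $T$-periodic with $\int_0^T\omega\,\mathrm dt\notin2\pi\mathbb Z$. Then $X_d(t+T)=X_d(t)M$, where $M$ is a rotation about a point, so Assumption~\ref{as:b} holds. Suppose also that $\omega$ is nonconstant and that $v$ has no frequency above $\deg\omega$. By Corollary~\ref{cor:test} and Proposition~\ref{pr:glob}, observing any one moving point locks both position and heading, from every initial state.
\end{ex}

\begin{ex}[A group on which one marker is always blind]
Theorem~\ref{th:main}(b) does not hold for all Lie algebras. Consider the Heisenberg group of matrices
\[
\begin{bmatrix}1&a^\top&c\\0&I_3&b\\0&0&1\end{bmatrix},\qquad a,b\in\R^3,\ c\in\R,
\]
with the last basis vector as marker and $\MM=\g\otimes\FF$. The algebra $\h$ consists of the $a$-directions. It contains no nonzero ideal, since every nonzero ideal contains the centre. A nonzero harmonic function $\tilde a(t)$ with values in $\h$ is hidden if $\tilde a^\top b\equiv0$, where $b(t)$ is the corresponding block of $X_d(t)$.

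Since $\dot b\in\FF^3$, we can write $b=b^0+\varphi b^1$, with $b^0\in\FF^3$, $b^1$ constant, and $\varphi(t)$ equal to $t$ or $1$. Choose a unit vector $u$ whose line contains $b^1$. Then $\tilde a=u\wedge b$ lies in $\FF^3$ and is orthogonal to $b$. If it vanishes identically, take instead $\tilde a=fu'$, with $0\ne f\in\FF$ and $0\ne u'\perp u$. So every reference is blind, whatever the frequencies.
\end{ex}

\section{Conclusion}\label{sec:con}

We have analysed the kinematic regulator of \cite{source} without the hypothesis that the markers determine the pose. For bounded references, hidden velocities of the exosystem are the only obstruction to local exponential locking. On reductive groups, for almost every velocity with given frequencies, not all zero, no marker hides anything unless its isotropy algebra contains a nonzero ideal. For bounded references on $\SO(3)$, $\SE(2)$ and $\SE(3)$, a single marker admits a hidden velocity exactly when it travels on an epicycle.

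We have not treated torque inputs, or the closed loop for unbounded references. Our convergence rates come from compactness, and it remains to estimate how they deteriorate near the blind motions of Example~\ref{ex:one}.

\begin{thebibliography}{99}

\bibitem{ACW} A. Aparicio-Monforte, E. Compoint and J.-A. Weil. A characterization of reduced forms of linear differential systems. \emph{J. Pure Appl. Algebra} 217, 2013. arXiv:1206.6661.

\bibitem{source} S. de Marco, L. Marconi, T. Hamel and R. Mahony. Output regulation for systems on matrix Lie-group. arXiv:1603.03372, 2016.

\bibitem{SE3} S. de Marco, L. Marconi, T. Hamel and R. Mahony. Output regulation on the Special Euclidean Group SE(3). \emph{IEEE Conference on Decision and Control}, 4734--4739, 2016.

\bibitem{journal} S. de Marco, L. Marconi, R. Mahony and T. Hamel. Output regulation for systems on matrix Lie-groups. \emph{Automatica} 87, 2018.

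\bibitem{FW} B. A. Francis and W. M. Wonham. The internal model principle of control theory. \emph{Automatica} 12, 1976.

\bibitem{IB} A. Isidori and C. I. Byrnes. Output regulation of nonlinear systems. \emph{IEEE Trans. Automat. Control} 35, 1990.

\bibitem{Katz} N. M. Katz. On the calculation of some differential Galois groups. \emph{Invent. Math.} 87, 1987.

\bibitem{KN} G. Kempf and L. Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732, Springer, 1979.

\bibitem{Ku} M. Kuranishi. On everywhere dense imbedding of free groups in Lie groups. \emph{Nagoya Math. J.} 2, 1951.

\bibitem{LP} A. Lor\'ia and E. Panteley. Uniform exponential stability of linear time-varying systems: revisited. \emph{Systems Control Lett.} 47, 2002.

\bibitem{MP} L. Magnis and N. Petit. Angular velocity nonlinear observer from single vector measurements. \emph{IEEE Trans. Automat. Control} 61, 2016.

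\bibitem{ACC} R. Mahony, T. Hamel and L. Marconi. Adding an integrator for output regulation of systems with matrix Lie-group states. \emph{American Control Conference}, 2015.

\bibitem{MS} C. Mitschi and M. F. Singer. Connected linear groups as differential Galois groups. \emph{J. Algebra} 184, 1996.

\bibitem{MN} A. P. Morgan and K. S. Narendra. On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$. \emph{SIAM J. Control Optim.} 15, 1977.

\bibitem{MFK} D. Mumford, J. Fogarty and F. Kirwan. \emph{Geometric Invariant Theory}. Third edition, Springer, 1994.

\bibitem{Ra} A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.} 42, 2001.

\bibitem{Ritt} J. F. Ritt. On the zeros of exponential polynomials. \emph{Trans. Amer. Math. Soc.} 31, 1929.

\bibitem{SL} A. Sarlette and C. Lageman. Synchronization with partial state coupling on $\SO(n)$. \emph{SIAM J. Control Optim.} 50, 2012. arXiv:1011.6171.

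\bibitem{SF} A. Semenov and A. Fradkov. A priori integral persistent excitation in conservative polynomial ODEs with higher-order interactions. arXiv:2607.00091, 2026.

\bibitem{Trumpf} J. Trumpf, R. Mahony, T. Hamel and C. Lageman. Analysis of non-linear attitude observers for time-varying reference measurements. \emph{IEEE Trans. Automat. Control} 57, 2012.

\bibitem{vdPS} M. van der Put and M. F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\end{thebibliography}
\end{document}
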